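# A Short Proof of the Approximation Guarantees for Dynamic Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farias and Van Roy gave two polynomial-time additive guarantees for sharing $M$ resources among $N$ activities over $T$ periods. Both need nonnegative consumption and the option to idle, and the second needs each task to consume at most one unit of each resource. We derive the first from a count of nodes and edges, and the second from the same count and a potential function. The second guarantee becomes deterministic, with $\min\{N,MT\}$ in place of $N$.

## 1 Introduction

Suppose that $N$ activities draw on $M$ limited resources in each of $T$ periods. The task given to an activity fixes what it consumes, what it earns, and which state it enters next. We seek a feasible schedule of tasks with large average utility.

Farias and Van Roy [2, Theorem 3] showed how to come within $\overline U MT/N$ of the value of a linear programming (LP) relaxation in polynomial time. Here $\overline U$ is the most that one activity can earn, averaged over time. We regard this as their main theorem. Their companion result [2, Theorem 4] is a randomized algorithm with error $\overline U\sqrt{2N\ln(MT+1+\epsilon)}/\underline R$, where $\underline R$ is the smallest capacity. We prove both, with the same benchmark and constants. As is implicit in [2], consumption is nonnegative, and for the second result it is at most one.

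The proof in [2] solves an LP over edges and decomposes the solution into trajectories. It then solves another LP to reach a vertex of an exponentially large program, and analyzes that vertex in the manner of Manne [5]. The shortest alternative we know combines two separate facts: the integrality of flow polytopes, and a lemma on vertices of block-structured programs [1, Lemma 5]. For the second guarantee, the standard route [2, 7] adds a sampling scheme, a tail inequality, a union bound, and repeated trials.

Our proof has one structural step, a count of the edges that carry flow at a vertex. With the resource constraints present, the count limits the number of fractional activities. With them absent, it shows that some trajectory is as good as a given flow for any one linear objective. These two uses prove the main theorem, with no flow decomposition and no separate integrality argument. The second use also replaces sampling, so the companion result needs no probability. The only result we quote for the two theorems is that linear programs can be solved in polynomial time.

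The tools are classical, and our contribution is this shorter route through them. The count is the standard one behind Ross's theorem [8] that a Markov decision process with $K$ constraints needs at most $K$ randomizations. The potential function is a pessimistic estimator in the sense of Raghavan [6], analyzed with a calculus estimate of Hoeffding [4]. Young [10] likewise controls such an estimator through linear optimization. The gain from rounding only the fractional part of a vertex appears in Srinivasan [9, Theorem 4.2].

Section 2 states the problem and Section 3 its relaxations. Section 4 proves the main theorem, and Section 5 the companion result. Section 6 treats extensions of the model.

## 2 Problem Formulation

There is a finite set $\mathcal S$ of states and a finite set $\mathcal A$ of tasks. Activity $n$ starts in a given state $x_{n,1}$. If it performs task $a$ in state $x$, it earns $u_n(x,a)$, consumes $r_{n,m}(x,a)\ge0$ of resource $m$, and moves to state $f_n(x,a)$. An *idling* task, available in every state, earns and consumes nothing. Resource $m$ has capacity $R_m\ge0$ in every period. All data are rational, and utilities may have either sign. The dynamic resource allocation (DRA) problem is

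$$\begin{array}{lll}
\max & \frac1{NT}\sum_{n,t}u_n(x_{n,t},a_{n,t})&\\
\text{s.t.}&\sum_n r_{n,m}(x_{n,t},a_{n,t})\le R_m&\forall m,t,\\
&x_{n,t+1}=f_n(x_{n,t},a_{n,t})&\forall n,t.
\end{array}$$

We write $z^*_{\rm DRA}$ for its optimal value, and set $K=MT$ and $\underline R=\min_m R_m$.

The bounds on consumption are used in [2] without being stated, and neither can be dropped. For nonnegativity, take $T=1$, two resources of capacity zero, and three activities that each earn $1$ by consuming $(1,-1)$, $(1,-1)$ and $(-3,3)$ respectively. The only feasible schedule idles all three, yet the relaxation has value $8/9>\overline UMT/N$. For the upper bound, scaling up all consumptions and capacities leaves the problem unchanged but sends the second error term to zero.

## 3 LP Relaxations

The graph of activity $n$ has a node $(x,t)$ for each state $x$ and period $t\le T$. For each task $a$, an edge $(x,a,t)$ leaves this node. It enters $(f_n(x,a),t+1)$ if $t<T$, and enters no node if $t=T$. A *flow* for activity $n$ is a nonnegative vector $\phi_n$ on these edges such that, at every node $v$,

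$$\text{outflow}(v)-\text{inflow}(v)=\begin{cases}1&\text{if }v=(x_{n,1},1),\\0&\text{otherwise.}\end{cases}\tag{1}$$

The edges of each period carry one unit in total, so the flows form a polytope. A *trajectory* is a flow with entries in $\{0,1\}$, which is the same thing as a sequence of $T$ tasks. We call every other flow *split*.

Number the pairs $(m,t)$ by $k=1,\dots,K$, and put $b_k=R_m$. The utility and consumption of a flow are the linear functions

$$U_n(\phi_n)=\frac1T\sum_{x,a,t}u_n(x,a)\phi_{n,x,a,t},\qquad C_{n,k}(\phi_n)=\sum_{x,a}r_{n,m}(x,a)\phi_{n,x,a,t}.$$

Let $\overline U\ge0$ be the maximum of $U_n(p)$ over all activities $n$ and trajectories $p$.

The benchmark in [2] is the value $z^*_{\rm TLP}$ of the *trajectory LP*,

$$\max\Big\{\frac1N\sum_{n,p}\theta_{n,p}U_n(p)\;:\;\sum_{n,p}\theta_{n,p}C_{n,k}(p)\le b_k\ \ \forall k,\quad\sum_p\theta_{n,p}\le1\ \ \forall n,\quad\theta\ge0\Big\}.$$

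Clearly $0\le z^*_{\rm DRA}\le z^*_{\rm TLP}\le\overline U$. We never solve this program. Instead, for $\nu\in[0,1]$, we use the *edge LP*

$$\mathrm{ELP}(\nu):\quad\max\Big\{\frac1N\sum_nU_n(\phi_n)\;:\;\sum_nC_{n,k}(\phi_n)\le\nu b_k\ \ \forall k,\quad\text{each }\phi_n\text{ is a flow}\Big\}.$$

Its value is at least $\nu z^*_{\rm TLP}$. To see this, take an optimal $\theta$, send $\nu\theta_{n,p}$ along each trajectory $p$, and send the rest of each activity's unit along the trajectory that always idles.

We will use the following standard fact [3, Chapter 6]: *if the feasible set of a rational linear program is a nonempty polytope, an optimal vertex can be computed in polynomial time.* The edge LP has only $NT|\mathcal S||\mathcal A|$ variables.

## 4 The Optimal Vertex Guarantee

### 4.1 Vertices of the Edge LP

**Lemma 1.** *Fix some of the activities. Let $P$ be the set of tuples of flows, one for each of these activities, that satisfy $J\ge0$ given linear inequalities. At a vertex of $P$, at most $J$ of the flows are split.*

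**Proof:** Let $E$ be the set of edges with positive flow at the vertex, and let $V$ be the set of nodes that they leave. Consider the coefficient matrix of the equations (1) and the $J$ inequalities. Its columns indexed by $E$ are linearly independent, since otherwise a small multiple of a dependence could be both added and subtracted without leaving $P$.

These columns vanish in the row of any node outside $V$, because such a node has no outflow and hence, by (1), no inflow. Therefore

$$|E|\le|V|+J.$$

Every node of $V$ is left by at least one edge of $E$, so at most $J$ nodes are left by more than one. In an activity with no such node, the unit of flow never divides, and the flow is a trajectory. □

Now take a single activity and $J=0$. Every vertex is then a trajectory, which gives:

$(*)$ *An affine function of one activity's flow attains its minimum at a trajectory. For rational coefficients, such a trajectory can be computed in polynomial time.*

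Applied to $-U_n$, this shows that $U_n(\phi_n)\le\overline U$ for every flow $\phi_n$.

### 4.2 Task Assignment

Compute an optimal vertex of $\mathrm{ELP}(1)$. Its value is at least $z^*_{\rm TLP}$, and by Lemma 1 at most $MT$ of its flows are split. Replace each split flow by the idling trajectory. No consumption increases, so the result is a feasible schedule. Each replacement lowers the objective by at most $\overline U/N$. This proves the main theorem.

**Theorem 1.** *For the DRA problem of Section 2, a deterministic polynomial-time algorithm finds a feasible schedule of value at least*

$$z^*_{\rm TLP}-\frac{\overline UMT}{N}\;\ge\;z^*_{\rm DRA}-\frac{\overline UMT}{N}.$$

## 5 Deterministic Rounding

In this section we assume that $r_{n,m}(x,a)\le1$ for all $n,m,x,a$. In two cases the value $z^*_{\rm TLP}$ is attained outright. If $\overline U=0$, we idle every activity. If $\underline R\ge N$, all schedules are feasible, and we give each activity its best trajectory using $(*)$. So assume that $\overline U>0$ and $\underline R<N$.

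### 5.1 Replacing Flows by Trajectories

We treat forgone utility as one more resource by setting $C_{n,0}=1-U_n/\overline U$. The functions $C_{n,0},\dots,C_{n,K}$ are then nonnegative on all flows, and at most $1$ on flows of nonnegative utility.

For $y\in[0,1]$ and $\eta\ge0$ we have

$$\eta y\;\le\;\ln\big(1+(e^\eta-1)y\big)\;\le\;\eta y+\eta^2/8.\tag{2}$$

Indeed, as a function of $\eta$, the middle term has value $0$ and slope $y$ at the origin. Its second derivative is $q(1-q)\in[0,1/4]$, where $q=ye^\eta/(1-y+ye^\eta)$.

**Lemma 2.** *Under the assumptions of this section, let $\phi_1,\dots,\phi_N$ be rational flows of nonnegative utility, at most $F$ of them split. Let $c>0$ be rational and $\eta=\ln(1+c)$. In polynomial time one can find trajectories $\psi_1,\dots,\psi_N$ such that*

$$\sum_n\big(C_{n,k}(\psi_n)-C_{n,k}(\phi_n)\big)\le\frac{\ln(K+1)}{\eta}+\frac{F\eta}{8},\qquad k=0,\dots,K.\tag{3}$$

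**Proof:** Let $B$ be the set of activities whose flows are split, and define

$$\Psi(\psi)=\sum_{k=0}^K\;\prod_{n\in B}\frac{1+c\,C_{n,k}(\psi_n)}{1+c\,C_{n,k}(\phi_n)}.$$

Start from $\psi=\phi$, where $\Psi=K+1$. The function $\Psi$ is affine in each $\psi_n$ separately. For each $n\in B$ in turn, use $(*)$ to replace $\psi_n$ by a trajectory that minimizes $\Psi$. This never increases $\Psi$. The chosen trajectory has nonnegative utility, since otherwise idling would give a smaller value. Each step takes polynomial time, because every current flow is either an input flow or a 0–1 vector.

At the end, each of the products is at most $K+1$. Take logarithms, applying the lower bound in (2) to the numerators and the upper bound to the denominators. This gives

$$\eta\sum_{n\in B}\big(C_{n,k}(\psi_n)-C_{n,k}(\phi_n)\big)-|B|\eta^2/8\le\ln(K+1),$$

and (3) follows. □

### 5.2 Task Assignment via Deterministic Rounding

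Set $F=\min\{N,K\}$ and $\Delta_\epsilon=\sqrt{F\ln(K+1+\epsilon)/2}$. Suppose that $\epsilon>0$ and $\Delta_\epsilon\le\underline R$. We may take $\epsilon\le1$, since lowering $\epsilon$ only strengthens the result.

At $\eta_0=\sqrt{8\ln(K+1)/F}$, the right side of (3) equals $\Delta_0<\Delta_\epsilon$. We can therefore choose rationals $c>0$ and $\Delta\le\Delta_\epsilon$ for which it is at most $\Delta$. (With $s=\sqrt{\Delta_\epsilon/\Delta_0}$, any $\eta\in[\eta_0,s\eta_0]$ and $\Delta\in[s\Delta_0,\Delta_\epsilon]$ will do. Since $s^4\ge1+\epsilon/(K+2)^2$, it suffices to compute $c$ and $\Delta$ to $O(\log(2NK/\epsilon))$ bits.)

Let $\nu=1-\Delta/\underline R$, and compute an optimal vertex $\phi$ of $\mathrm{ELP}(\nu)$. By Lemma 1, at most $F$ of its flows are split. None has negative utility, since idling that activity would improve the solution. Apply Lemma 2 to obtain trajectories $\psi_n$.

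For $k\ge1$, inequality (3) bounds total consumption by $\nu b_k+\Delta$. This is at most $b_k$ because $b_k\ge\underline R$, so the schedule is feasible. For $k=0$, inequality (3) gives

$$\frac1N\sum_nU_n(\psi_n)\;\ge\;\nu z^*_{\rm TLP}-\frac{\overline U\Delta}{N}\;\ge\;z^*_{\rm TLP}-\frac{2\overline U\Delta}{\underline R},$$

where the last step uses $z^*_{\rm TLP}\le\overline U$ and $\underline R<N$. We have proved the following.

**Theorem 2.** *For the DRA problem of Section 2, suppose that all consumptions lie in $[0,1]$, and let $F=\min\{N,MT\}$. Let $\epsilon>0$ satisfy $\sqrt{F\ln(MT+1+\epsilon)/2}\le\underline R$. Then a deterministic algorithm finds a feasible schedule of value at least*

$$z^*_{\rm TLP}-\frac{\overline U\sqrt{2F\ln(MT+1+\epsilon)}}{\underline R},$$

*in time polynomial in the input length and $\log(1+1/\epsilon)$.*

Since $F\le N$ and $z^*_{\rm TLP}\ge z^*_{\rm DRA}$, this implies Theorem 4 of [2].

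## 6 Time-Varying Data and Resource Roles

The proofs never use the fact that the data are the same in every period. Both theorems therefore hold when $u_n$, $r_{n,m}$, $f_n$ and the nonnegative capacities $b_k$ depend on time, with $\underline R=\min_kb_k$.

The model with roles in [2, Section 9] also follows. There, $r_{n,m}(x,a)$ is a nonnegative integer demand for role $m$, and in each period each resource unit $l$ can fill one role for which it is qualified. The relaxation replaces the capacity of $(m,t)$ by $\sum_l y_{l,m,t}$. The new variables are nonnegative, vanish on unqualified pairs, and satisfy $\sum_m y_{l,m,t}\le1$.

Solve the edge LP with these variables. As in Section 3, its value is at least that of the corresponding trajectory LP. Fix $y$ at its optimal value and apply Section 4.2 with the resulting capacities, losing at most $\overline UMT/N$. The schedule has integer demands, which $y$ meets fractionally. A network with integer capacities has an integer maximum flow, computable in polynomial time, so the demands can also be met by whole units. This recovers Theorem 6 of [2].
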